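\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bb{{\mathbf b}}
\def\RR{{\mathbb R}}
\def\SS{{\mathbb S}}

\begin{document}

\title[Least Chebyshev systems and moment determinants]{Least Chebyshev systems and moment determinants on sets of given volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among subsets of the real line of given length, an interval carries the smallest monic polynomial of each degree. We prove counterparts of this fact in $d$ variables that are sharp in every degree $n$. The main result bounds the determinant of the order-$n$ moment matrix of a density $f$ on $\RR^d$ from below in terms of $\int f^{(d+1)/(2n+d+1)}$, and gives all cases of equality. It implies that, among all sets of given volume, centered ellipsoids are the only minimizers of the Gram determinant of the monomials of degree $n$, and of the least uniform norm of a unimodular system of forms. It also gives the best bound for the volume of the sublevel set of a sum-of-squares form in terms of the determinant of its Gram matrix. For the full moment matrix, we show that ellipsoids are the only minimizers among all planar sets, and among symmetric star-shaped sets in every dimension.
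\end{abstract}

\maketitle

\section{Introduction}

Write $\|P\|_\Omega=\sup_\Omega|P|$, and let $|\Omega|$ be the Lebesgue measure of $\Omega$. A theorem of P\'olya \cite{Polya} states that every monic polynomial $P$ of degree $n$ satisfies
\begin{equation}\label{eq:polya}
\|P\|_\Omega\ge 2\,(|\Omega|/4)^n
\end{equation}
on every compact set $\Omega\subset\RR$. Equality holds for an interval and its Chebyshev polynomial. The interval is therefore the extremal set for Chebyshev's problem in each degree.

In several variables one has to choose a meaning for `monic'. One may prescribe a leading monomial, as in \cite{Opt} and the work surveyed there. Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu \cite{Least} require instead that the leading form equal $1$ at $(1,\dots,1)$. They solve the resulting problem on a large class of sets, and their lower bound comes from restricting to a single line. They also observe that the problem is not invariant under rotations, and that no set in $\RR^d$ plays the model role of the interval.

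Neither normalization admits a bound like \eqref{eq:polya}. The polynomial $x_1^n$ is admissible for both, and it has norm $\varepsilon^n$ on the rectangle $[-\varepsilon,\varepsilon]\times[-1/\varepsilon,1/\varepsilon]$ of area $4$. We therefore normalize a whole basis, by its determinant. This is invariant under volume-preserving linear maps.

\begin{defn}\label{def:system}
Let $r=\binom{n+d-1}{n}$. A system $H_1,\dots,H_r$ of real forms of degree $n$ in $d$ variables is \emph{unimodular} if its coefficient matrix in the monomial basis has determinant $\pm1$. For compact $\Omega\subset\RR^d$, let
\[
\mathcal C_n(\Omega)=\inf\big\{\|H_1^2+\dots+H_r^2\|_\Omega:\ H_1,\dots,H_r\text{ is unimodular}\big\}.
\]
A minimizer is called a \emph{least Chebyshev system} on $\Omega$.
\end{defn}

The least-squares counterparts of $\mathcal C_n(\Omega)$, without and with lower-order terms, are the moment determinants
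\[
\Delta_n(\Omega)=\det\Big(\int_\Omega \x^{\alpha+\beta}d\x\Big)_{|\alpha|=|\beta|=n},
\qquad
D_n(\Omega)=\det\Big(\int_\Omega \x^{\alpha+\beta}d\x\Big)_{|\alpha|,|\beta|\le n}.
\]
Each is the product of the squared $L^2(\Omega)$ errors made in approximating its monomials by the preceding ones. We ask which sets of given volume minimize these three quantities.

For $n=1$ the answer is classical: Blaschke \cite{Blaschke} and John \cite{John} showed that ellipsoids minimize the determinant of the inertia matrix. The corresponding results for densities are Carlson's inequality \cite{Carlson} and the moment--entropy inequalities of Lutwak, Yang and Zhang \cite{LYZ}. The latter also cover higher moments of linear forms. Such moments do not control $D_n$ for $n\ge2$, since $D_n$ vanishes for a measure carried by a sphere. Determinant bounds with unspecified constants occur in harmonic analysis; see Gressman \cite{Gressman}. On complex projective space, sharp inequalities of this type belong to the theory of balanced metrics \cite{BBGZ}. They rest on Berndtsson's convexity theorem \cite{Bern}, which does not apply to integrals over real points. We have not found the sharp real inequalities for $n\ge2$ in the literature.

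\subsection*{Contribution}
Let $D_n(f)$ be the determinant of the moment matrix of order $n$ of a density $f$ on $\RR^d$. Our main result, Theorem~\ref{thm:main}, gives the best constant in
\[
D_n(f)^{1/N}\ \ge\ c_{n,d}\Big(\int f^p\Big)^{1/p},\qquad N=\binom{n+d}{d},\quad p=\frac{d+1}{2n+d+1},
\]
for all $n$ and $d$. The extremal densities are the multiples of affine images of $(1+|\x|^2)^{-n-(d+1)/2}$. For sets of given positive volume and every $n\ge1$, we obtain the following.
\begin{itemize}
\item In every dimension, centered ellipsoids are the only minimizers of $\Delta_n$ and of $\mathcal C_n$. No convexity or symmetry is assumed.
\item Ellipsoids are the only minimizers of $D_n$ among all planar sets, and among symmetric star-shaped sets in every dimension. The second class contains the balls of all norms.
\end{itemize}
The proof starts, as in \cite{Least}, from the univariate extremal problem on a line. We use all lines of a parallel family and all degrees up to $n$ at once.

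\subsection*{Organization of this paper}
Section~\ref{sec:lines} reduces moment determinants to univariate problems and proves a comparison lemma for Hankel determinants. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:dual} treats forms, the dual problem on sums of squares, and least Chebyshev systems. Section~\ref{sec:full} deals with $D_n(\Omega)$, and Section~\ref{sec:conclusion} describes what remains open.

\section{Moment determinants and least polynomials on lines}\label{sec:lines}

Let $\Pi_n^d$ be the space of real polynomials of degree at most $n$ in $d$ variables. We write $B$ for the Euclidean unit ball, and $\sigma$ for the rotation-invariant probability measure on a unit sphere.

\begin{defn}
A \emph{weight of order $n$} on $\RR^d$ is a measurable $f\ge0$ with $\int(1+|\x|^2)^nf<\infty$. Its \emph{moment determinant} is
\[
D_n(f)=\det\Big(\int\x^{\alpha+\beta}f(\x)\,d\x\Big)_{|\alpha|,|\beta|\le n}.
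\]
For a weight $\omega$ of order $n$ on $\RR$ and $0\le l\le n$, let
\[
h_l(\omega)=\min\Big\{\int q^2\omega:\ q\text{ monic of degree }l\Big\}.
\]
\end{defn}

In one variable, $D_m=h_0\cdots h_m$. We allow $d=0$, in which case $\RR^0$ is a point of mass one and $D_n(f)=f$. With $N$ and $p$ as in the introduction, put
\[
f_{n,d}(\x)=(1+|\x|^2)^{-n-\frac{d+1}2},\qquad Z_d=\int f_{n,d}^{\,p}=\int_{\RR^d}(1+|\x|^2)^{-\frac{d+1}2}d\x .
\]
For $d\ge1$, the number of indices with $|\alpha|\le n$ and $\alpha_d=l$ is $N_l=\binom{n-l+d-1}{d-1}$. The symmetry between $\alpha_1,\dots,\alpha_d$ and $n-|\alpha|$ gives
\begin{equation}\label{eq:count}
\sum_{l=0}^nN_l=N,\qquad\sum_{l=0}^n lN_l=\frac{nN}{d+1}.
\end{equation}

\begin{lem}\label{lem:affine}
If $g(\x)=c\,f(A^{-1}(\x-\bb))$ with $c>0$ and $A$ invertible, then $D_n(g)=c^N|\det A|^{N/p}D_n(f)$.
\end{lem}

\begin{proof}
Triangularize $A$ over $\mathbb C$. By \eqref{eq:count}, the map $P\mapsto P(A\x+\bb)$ on $\Pi^d_n$ has determinant $(\det A)^{nN/(d+1)}$. Now change variables, and note that $1+2n/(d+1)=1/p$.
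\end{proof}

\subsection{Restriction to a family of lines}
We state the reduction in a form that covers both parallel and concurrent lines. Let $d\mu=F(y,t)\,dt\,d\nu(y)$ be a measure on $Y\times\RR$, where almost every $F(y,\cdot)$ is a weight of order $n$. Let $e_0,\dots,e_n$ be the monomials $1,t,\dots,t^n$ in some order. In $L^2(F(y,t)\,dt)$, let $\pi_l(y,\cdot)$ be the projection of $e_l$ onto the span of $e_0,\dots,e_{l-1}$, and let $\eta_l(y)$ be the squared norm of $e_l-\pi_l(y,\cdot)$.

\begin{lem}\label{lem:fibre}
For $0\le l\le n$, let $U_l$ be a finite list of functions $u$ on $Y$ with $ue_l\in L^2(\mu)$. The Gram determinant of all the functions $ue_l$ is at least
\[
\prod_{l=0}^n\det\Big(\int_Y uu'\,\eta_l\,d\nu\Big)_{u,u'\in U_l}.
\]
Equality holds if, for each $l$ and $u\in U_l$, the function $u\pi_l$ belongs to $V_l=\operatorname{span}\{u'e_k: k<l,\ u'\in U_k\}$.
\end{lem}

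\begin{proof}
By block Gram--Schmidt orthogonalization, the Gram determinant is the product over $l$ of the determinants of the quadratic forms $u\mapsto\operatorname{dist}(ue_l,V_l)^2$, written with respect to the lists $U_l$. For fixed $y$, an element of $V_l$ is a combination of $e_0,\dots,e_{l-1}$. Hence $\operatorname{dist}(ue_l,V_l)^2\ge\int u^2\eta_l\,d\nu$, with equality if $u\pi_l\in V_l$. The claim follows because the determinant is monotone on positive semidefinite matrices.
\end{proof}

Write $\x=(\y,t)\in\RR^{d-1}\times\RR$.

\begin{cor}\label{cor:parallel}
Let $f$ be a weight of order $n$ on $\RR^d$, and let $\eta_l(\y)=h_l(f(\y,\cdot))$. Then $\eta_l$ is a weight of order $n-l$ on $\RR^{d-1}$, and
\begin{equation}\label{eq:parallel}
D_n(f)\ge\prod_{l=0}^nD_{n-l}(\eta_l).
\end{equation}
Suppose that $f(\y,t)=a(\y)\,\omega_0(t/b(\y))$, where $\omega_0$ is even and $b^2$ is a polynomial of degree at most two, with $b>0$ where $a>0$. Then equality holds. Moreover, if $q_l$ are the orthonormal polynomials of $\omega_0$, an orthonormal basis of $\Pi_n^d$ for $f$ is given by
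\begin{equation}\label{eq:basis}
u(\y)\,b(\y)^l\,q_l\big(t/b(\y)\big),\qquad 0\le l\le n,
\end{equation}
where $u$ runs through an orthonormal basis of $\Pi^{d-1}_{n-l}$ for the weight $ab^{2l+1}$.
\end{cor}

\begin{proof}
We have $\eta_l\le\int t^{2l}f\,dt$, so $\eta_l$ has order $n-l$. Apply Lemma~\ref{lem:fibre} with $e_l=t^l$ and $U_l=\{\y^\beta:|\beta|\le n-l\}$. In the special case, $q_l$ has the parity of $l$. Thus $b^lq_l(t/b)$ is a combination of the polynomials $b^{2j}t^{l-2j}$, each of total degree at most $l$. This verifies the condition for equality. Orthonormality follows by integrating first in $t$.
\end{proof}

Bases of the form \eqref{eq:basis} are standard; see \cite{DX}.

\subsection{A comparison of Hankel determinants}
The next lemma contains all the analysis that we need. It combines monotone transport with Jensen's inequality for divided differences, a device used by Calvez and Carrillo \cite{CC} for the logarithmic Hardy--Littlewood--Sobolev inequality. The integration by parts in the proof is the loop equation of random matrix theory; see \cite{Johansson}.

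\begin{lem}\label{lem:transport}
Let $g_0$ be smooth and positive on an open interval $I$ and zero elsewhere, and let $g\ge0$ be measurable on $\RR$. Assume that $\int g=\int g_0<\infty$, and that $g\log g$ and $g_0\log g_0$ are integrable.

Take finitely many integers $m_j\ge0$ and real numbers $s_j\ge1$, $b_j>0$, such that $g^{s_j}$ and $g_0^{s_j}$ are weights of order $m_j$. Put $\kappa_j=g_0^{s_j}\sum_{i=0}^{m_j}q_{j,i}^2$, where $q_{j,i}$ are the orthonormal polynomials of $g_0^{s_j}$. Suppose that
\begin{enumerate}
\item[(i)] $\sum_jb_js_j\kappa_j=Cg_0$ for a constant $C$;
\item[(ii)] $\sum_jb_j(m_j+1)(m_j+1-s_j)=0$.
\end{enumerate}
Then
\[
\prod_jD_{m_j}(g^{s_j})^{b_j}\ge\prod_jD_{m_j}(g_0^{s_j})^{b_j}.
\]
If equality holds and some $m_j\ge1$, then $g\,dt$ is the image of $g_0\,dy$ under an increasing affine map.
\end{lem}

\begin{proof}
\emph{Step 1: an identity for $g_0$.} Let $\mathbb E_j$ denote expectation for the probability density on $I^{m_j+1}$ proportional to
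\[
\Psi_j(y_0,\dots,y_{m_j})=\prod_{i<k}(y_i-y_k)^2\prod_ig_0(y_i)^{s_j}.
\]
Write $\phi[y,y']$ for the mean of a function $\phi$ over the interval with endpoints $y$ and $y'$. Then
\begin{equation}\label{eq:densities}
\mathbb E_j\sum_i\phi(y_i)=\int\phi\,\kappa_j,\qquad
2\,\mathbb E_j\sum_{i<k}\phi[y_i,y_k]=\int\phi\,\Lambda_j .
\end{equation}
The first formula follows by expanding the Vandermonde determinant in the $q_{j,i}$. The second defines a function $\Lambda_j\ge0$, by Fubini's theorem. Taking $\phi=1$ gives $\int\kappa_j=m_j+1$ and $\int\Lambda_j=m_j(m_j+1)$.

For $v\in C_c^\infty(I)$, the integral of $\sum_i\partial_i(v(y_i)\Psi_j)$ vanishes. Since the divided difference of $v$ at $y,y'$ is $v'[y,y']$, this says that
\[
\int v'\,(\kappa_j+\Lambda_j)+s_j\int v\,\frac{g_0'}{g_0}\,\kappa_j=0 .
\]
Multiply by $b_j$, sum, and use (i). It follows that the integrable function $\sum_jb_j(\kappa_j+\Lambda_j)-Cg_0$ has distributional derivative zero on $I$. Its integral is zero by (i) and (ii). Therefore
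\begin{equation}\label{eq:balance}
\sum_jb_j(\kappa_j+\Lambda_j)=Cg_0=\sum_jb_js_j\kappa_j\quad\text{a.e.\ on }I.
\end{equation}
In particular, each $\kappa_j$ and each $\Lambda_j$ is bounded by a multiple of $g_0$.

\emph{Step 2: transport.} Let $G$ and $G_0$ be the distribution functions of $g$ and $g_0$, and let $T(y)=\inf\{t:G(t)\ge G_0(y)\}$ for $y\in I$. The map $T$ is increasing, satisfies $G\circ T=G_0$, and sends $g_0\,dy$ to $g\,dt$. For almost every $y$, it is differentiable at $y$, and $G$ is differentiable at $T(y)$ with derivative $g(T(y))\in(0,\infty)$. Hence
\[
(g\circ T)\,T'=g_0\quad\text{a.e.\ on }I.
\]
Put $\phi=\log T'$. Then $\int|\phi|g_0\le\int g_0|\log g_0|+\int g|\log g|<\infty$, so \eqref{eq:densities} applies to $\phi$.

For $s\ge1$, the map $T$ sends $(T')^{1-s}g_0^s\,dy$ to $g^s\,dt$. Heine's formula
\[
D_m(\omega)=\frac1{(m+1)!}\int_{\RR^{m+1}}\prod_{i<k}(t_i-t_k)^2\prod_i\omega(t_i)\,dt_i
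\]
therefore gives
\[
\frac{D_{m_j}(g^{s_j})}{D_{m_j}(g_0^{s_j})}
=\mathbb E_j\bigg[\prod_{i<k}\Big(\frac{T(y_i)-T(y_k)}{y_i-y_k}\Big)^2\prod_iT'(y_i)^{1-s_j}\bigg].
\]

\emph{Step 3: Jensen's inequality.} Since $T$ is increasing,
\begin{equation}\label{eq:jensen}
\frac{T(y)-T(y')}{y-y'}\ \ge\ T'[y,y']\ \ge\ \exp\big(\phi[y,y']\big).
\end{equation}
Insert this bound, and use $\log\mathbb E\,e^X\ge\mathbb EX$ and \eqref{eq:densities}. We obtain
\[
\log\frac{D_{m_j}(g^{s_j})}{D_{m_j}(g_0^{s_j})}\ge\int\phi\,(\Lambda_j+\kappa_j-s_j\kappa_j).
\]
By \eqref{eq:balance}, the right-hand sides, weighted by the $b_j$, add up to zero. This proves the inequality.

If equality holds and some $m_j\ge1$, both inequalities in \eqref{eq:jensen} are equalities for almost all $(y,y')\in I^2$. The first then shows that $T$ has no singular part, and the second that $T'$ is constant. So $T$ is affine.
\end{proof}

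\section{The least moment determinant of a density}\label{sec:main}

\begin{thm}\label{thm:main}
Let $n,d\ge1$, $N=\binom{n+d}{d}$ and $p=\frac{d+1}{2n+d+1}$. Every weight $f$ of order $n$ on $\RR^d$ satisfies
\begin{equation}\label{eq:main}
\frac{D_n(f)}{D_n(f_{n,d})}\ \ge\ \Big(\frac1{Z_d}\int_{\RR^d}f^p\Big)^{N/p}.
\end{equation}
For $f\ne0$, equality holds if and only if $f(\x)=Q(1,\x)^{-n-(d+1)/2}$ almost everywhere, where $Q$ is a positive definite quadratic form on $\RR^{d+1}$.
\end{thm}

We first prove the univariate inequality that will be applied on each line. Throughout this section,
\[
\omega_0(t)=(1+t^2)^{-n-\frac{d+1}2},
\]
and $q_0,\dots,q_n$ are its orthonormal polynomials. The weight $f_{n,d}$ has the special form in Corollary~\ref{cor:parallel}, with
\begin{equation}\label{eq:special}
b=(1+|\y|^2)^{1/2},\qquad a=b^{-2n-d-1},\qquad ab^{2l+1}=f_{n-l,d-1}.
\end{equation}
We also use central projection. For even $\Phi$ on $\SS^d$,
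\begin{equation}\label{eq:central}
\int_{\SS^d}\Phi\,d\sigma=\frac1{Z_d}\int_{\RR^d}\Phi\Big(\frac{(1,\x)}{\sqrt{1+|\x|^2}}\Big)\frac{d\x}{(1+|\x|^2)^{(d+1)/2}} .
\end{equation}

\begin{lem}\label{lem:addition}
One has $\displaystyle\sum_{l=0}^nN_l\,q_l(t)^2=\frac{NZ_{d-1}}{Z_d}\,(1+t^2)^n$.
\end{lem}

\begin{proof}
Let $K_{n,d}$ be the sum of the squares of an orthonormal basis of $\Pi_n^d$ for $f_{n,d}$. It does not depend on the basis. By \eqref{eq:central}, homogenization turns such a basis into a basis of the forms of degree $n$ on $\RR^{d+1}$ that is orthonormal for $Z_d\sigma$. By rotation invariance, its sum of squares is the constant $N/Z_d$ on $\SS^d$. Thus
\[
K_{n,d}(\x)=\frac N{Z_d}(1+|\x|^2)^n .
\]
On the other hand, \eqref{eq:basis} and \eqref{eq:special} give $K_{n,d}(\mathbf 0,t)=\sum_lK_{n-l,d-1}(\mathbf 0)\,q_l(t)^2$. By the formula just proved, $K_{n-l,d-1}(\mathbf 0)=N_l/Z_{d-1}$.
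\end{proof}

\begin{prop}\label{prop:line}
Let $n,d\ge1$. Every weight $\omega$ of order $n$ on $\RR$ satisfies
\[
\prod_{l=0}^n\Big(\frac{h_l(\omega)}{h_l(\omega_0)}\Big)^{N_l}\ge\bigg(\frac{\int\omega^p}{\int\omega_0^p}\bigg)^{N/p}.
\]
If equality holds and $\omega\neq0$, then $\omega(t)=c\,\omega_0((t-t_0)/\tau)$ almost everywhere, for some $c,\tau>0$ and $t_0\in\RR$.
\end{prop}

\begin{proof}
By H\"older's inequality, $\omega^{p'}$ is integrable whenever $\frac1{2n+1}<p'\le1$. Since $p$ lies in the interior of this range, $\omega^p$ and $\omega^p\log\omega$ are integrable. The same holds for $\omega_0$. Both sides of the claim are homogeneous of degree $N$ in $\omega$, so we may assume that $\int\omega^p=\int\omega_0^p$.

Put $N_{n+1}=0$ and $b_m=N_m-N_{m+1}$. Then $b_m\ge0$, $b_n=1$, and
\[
\prod_{l=0}^nh_l^{N_l}=\prod_{m=0}^nD_m^{b_m}.
\]
We apply Lemma~\ref{lem:transport} to $g=\omega^p$ and $g_0=\omega_0^p$, using the indices $m$ with $b_m>0$ and the exponents $s_m=1/p$. By Lemma~\ref{lem:addition}, the function $\sum_mb_m\kappa_m=\omega_0\sum_lN_lq_l^2$ is a multiple of $(1+t^2)^{-(d+1)/2}=g_0$. This is condition (i). By \eqref{eq:count},
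\[
\sum_mb_m(m+1)^2=\sum_l(2l+1)N_l=\frac Np=\frac1p\sum_mb_m(m+1),
\]
which is condition (ii). The statement on equality follows from the lemma, because $b_n>0$ and $n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d=0$ or $n=0$, then \eqref{eq:main} is an identity. We argue by induction on $d$, for all $n$ simultaneously. Let $n,d\ge1$, and put
\[
\zeta_l(\y)=\frac{h_l(f(\y,\cdot))}{h_l(\omega_0)},\qquad p_l=\frac{d}{2(n-l)+d}.
\]
The numbers $N_l$ and $p_l$ are the values of $N$ and $p$ for order $n-l$ in dimension $d-1$. By \eqref{eq:count},
\begin{equation}\label{eq:holder}
\sum_l\frac{N_l}{p_l}=N+\frac2d\Big(nN-\frac{nN}{d+1}\Big)=\frac Np .
\end{equation}
We claim that
\begin{align*}
\frac{D_n(f)}{D_n(f_{n,d})}
&\ge\prod_l\frac{D_{n-l}(\zeta_l)}{D_{n-l}(f_{n-l,d-1})}
\ \ge\ \prod_l\Big(\frac1{Z_{d-1}}\int\zeta_l^{p_l}\,d\y\Big)^{N_l/p_l}\\
&\ge\Big(\frac1{Z_{d-1}}\int\prod_l\zeta_l^{\,pN_l/N}\,d\y\Big)^{N/p}
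\ \ge\ \bigg(\frac{\int_{\RR^d} f^p}{Z_{d-1}\int\omega_0^p}\bigg)^{N/p}.
\end{align*}
The first inequality is \eqref{eq:parallel}, divided by the corresponding equality for $f_{n,d}$; see \eqref{eq:special}. The second is the induction hypothesis. The third is H\"older's inequality with the exponents $pN_l/(Np_l)$, which sum to one by \eqref{eq:holder}. The fourth is Proposition~\ref{prop:line}, applied to $f(\y,\cdot)$ for almost every $\y$. Integrating $f_{n,d}^p$ first in $t$ gives $Z_d=Z_{d-1}\int\omega_0^p$, so \eqref{eq:main} is proved.

We turn to equality, and put $\lambda=n+\frac{d+1}2$. If $Q$ is positive definite, completing the square shows that $Q(1,\x)^{-\lambda}$ is a multiple of an affine image of $f_{n,d}$. Equality then holds by Lemma~\ref{lem:affine}.

Conversely, suppose that $f\ne0$ gives equality. Then all four inequalities are equalities between positive numbers. We have $\zeta_0>0$ almost everywhere. For $d=1$ this is clear, and for $d\ge2$ it follows from the equality case in dimension $d-1$. By Proposition~\ref{prop:line}, the function $F=f^{-1/\lambda}$ agrees almost everywhere with a quadratic polynomial on almost every line parallel to the last axis. Rotations preserve equality, so the same is true in every direction.

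Choose three nodes on each coordinate axis, and interpolate $F$ in one variable at a time. By Fubini's theorem, for almost every choice of nodes, $F$ agrees almost everywhere with its tensor-product interpolant. We may thus regard $F$ as a polynomial. Its third derivative in every direction vanishes, so $F=Q(1,\x)$ for a quadratic form $Q$, which is positive semidefinite. By \eqref{eq:central},
\[
Z_d\int_{\SS^d}Q^{-\lambda}d\sigma=\int(1+|\x|^2)^nf<\infty .
\]
Since $2\lambda>d$, the form $Q$ has no zero on $\SS^d$.
\end{proof}

\begin{exam}
For $n=d=1$ one has $D_1(f_{1,1})=\pi^2/4$ and $Z_1=\pi$. The theorem reads
\[
\Big(\int\sqrt f\Big)^4\le4\pi^2\bigg(\int f\int t^2f-\Big(\int tf\Big)^2\bigg),
\]
which is Carlson's inequality on the line.
\end{exam}

\section{Forms, the dual problem and least Chebyshev systems}\label{sec:dual}

In this section $d\ge2$, $n\ge1$ and $r=\binom{n+d-1}{n}$. Let $\bv(\x)=(\x^\alpha)_{|\alpha|=n}$. For integrable $\varphi\ge0$ on $\SS^{d-1}$, put
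\[
M_n[\varphi]=\int_{\SS^{d-1}}\bv\bv^{\mathsf T}\varphi\,d\sigma,\qquad
\gamma_{n,d}=r\,(\det M_n[1])^{1/r}.
\]

\subsection{Moment determinants of forms}
We begin by moving Theorem~\ref{thm:main} to the sphere.

\begin{cor}\label{cor:sphere}
With $q=\frac d{2n+d}$, one has
\[
\Big(\frac{\det M_n[\varphi]}{\det M_n[1]}\Big)^{1/r}\ge\Big(\int_{\SS^{d-1}}\varphi^q\,d\sigma\Big)^{1/q}.
\]
For $\varphi\ne0$, equality holds if and only if $\varphi=Q^{-n-d/2}$ almost everywhere, where $Q$ is a positive definite quadratic form.
\end{cor}

\begin{proof}
For even $\varphi$, apply Theorem~\ref{thm:main} on $\RR^{d-1}$ to
\[
f(\y)=\varphi\Big(\frac{(1,\y)}{\sqrt{1+|\y|^2}}\Big)f_{n,d-1}(\y),
\]
and use \eqref{eq:central}. If $\varphi$ is not even, replace it by its even part. This leaves $M_n[\varphi]$ unchanged and strictly increases $\int\varphi^q d\sigma$, because $0<q<1$.
\end{proof}

\begin{thm}\label{thm:forms}
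Every bounded Borel set $\Omega\subset\RR^d$ of positive volume satisfies
\[
\frac{\Delta_n(\Omega)}{\Delta_n(B)}\ge\Big(\frac{|\Omega|}{|B|}\Big)^{r(2n+d)/d}.
\]
Equality holds if and only if $\Omega$ is a centered ellipsoid, up to a null set.
\end{thm}

\begin{proof}
For $\bu\in\SS^{d-1}$, let $E_\bu=\{t\ge0:t\bu\in\Omega\}$, and set
\[
\varphi(\bu)=(2n+d)\int_{E_\bu}t^{2n+d-1}dt,\qquad\rho(\bu)^d=d\int_{E_\bu}t^{d-1}dt .
\]
In polar coordinates, the left-hand side of the claim is $\det M_n[\varphi]/\det M_n[1]$, and $\int\rho^d\,d\sigma=|\Omega|/|B|$. Since $t^{2n}$ is strictly increasing, $\varphi\ge\rho^{2n+d}$, with equality exactly when $E_\bu=[0,\rho(\bu)]$ up to a null set. Corollary~\ref{cor:sphere} now gives the inequality. Equality holds exactly when almost every $E_\bu$ has this form and $\rho=Q^{-1/2}$.
\end{proof}

\subsection{The dual problem}
A positive definite $r\times r$ matrix $A$ defines the sum of squares $g_A=\bv^{\mathsf T}A\bv$. Magnani, Lall and Boyd \cite{MLB} proposed maximizing the determinant of a Gram matrix as a tractable heuristic for making a sublevel set small. Lasserre \cite{Lasserre} studied the exact volume minimization for forms. The dual of Corollary~\ref{cor:sphere} is the best volume bound that the determinant can certify.

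\begin{thm}\label{thm:dual}
For every positive definite $A$,
\begin{equation}\label{eq:dual}
\big|\{\x\in\RR^d:g_A(\x)\le1\}\big|\le|B|\,\big(\gamma_{n,d}\,(\det A)^{1/r}\big)^{-d/(2n)}.
\end{equation}
Equality holds if and only if $A^{-1}=\int_{\mathcal E}\bv\bv^{\mathsf T}d\x$ for a centered ellipsoid $\mathcal E$.
\end{thm}

\begin{proof}
Let $V=|\{g_A\le1\}|/|B|=\int g_A^{-d/(2n)}d\sigma$, and let $\varphi=g_A^{-1-d/(2n)}$. Then $\int\varphi^q\,d\sigma=V$ and $\operatorname{tr}(AM_n[\varphi])=\int g_A\varphi\,d\sigma=V$. The arithmetic--geometric mean inequality and Corollary~\ref{cor:sphere} give
\[
V\ge r\,(\det A)^{1/r}(\det M_n[\varphi])^{1/r}\ge\gamma_{n,d}\,(\det A)^{1/r}\,V^{1+2n/d},
\]
which is \eqref{eq:dual}.

The second inequality is an equality exactly when $\{g_A\le1\}$ is an ellipsoid. The first is an equality exactly when $A^{-1}$ is a multiple of $M_n[\varphi]$, that is, of $\int_{\{g_A\le1\}}\bv\bv^{\mathsf T}d\x$. A dilation absorbs the multiple, so the stated condition is necessary.

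Conversely, let $A^{-1}=\int_{\mathcal E}\bv\bv^{\mathsf T}d\x$ with $\mathcal E=\{Q\le1\}$. Then $g_A$ is the sum of the squares of a basis of forms that is orthonormal in $L^2(\mathcal E)$. It is invariant under the orthogonal group of $Q$, so it is a multiple of $Q^n$. Both conditions for equality follow.
\end{proof}

We can now solve the extremal problem for Definition~\ref{def:system}.

\begin{thm}\label{thm:cheb}
Every compact $\Omega\subset\RR^d$ of positive volume satisfies
\[
\mathcal C_n(\Omega)\ge\gamma_{n,d}\,\big(|\Omega|/|B|\big)^{2n/d}.
\]
Equality holds if and only if $\Omega$ is a centered ellipsoid. In that case the least Chebyshev systems are the unimodular systems that are orthogonal and of equal norms in $L^2(\Omega)$.
\end{thm}

\begin{proof}
The sums of squares of unimodular systems are the forms $g_A$ with $\det A=1$. If $m=\|g_A\|_\Omega$, then $\Omega\subset\{g_A\le m\}$. By \eqref{eq:dual}, $|\Omega|\le|B|(m/\gamma_{n,d})^{d/(2n)}$, which is the inequality.

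The infimum is attained, because $\|\cdot\|_\Omega$ is a norm on forms. If equality holds, Theorem~\ref{thm:dual} shows that, for a minimizer, $\{g_A\le m\}$ is an ellipsoid with the same volume as $\Omega$. It equals $\Omega$, since $\Omega$ is closed. Also, $A^{-1}$ is a multiple of $\int_\Omega\bv\bv^{\mathsf T}d\x$, which is the stated orthogonality. Conversely, if $\Omega$ is a centered ellipsoid, this choice of $A$ makes $\Omega$ a sublevel set of $g_A$ and gives equality in \eqref{eq:dual}.
\end{proof}

\begin{exam}
Let $d=2$ and $z=x_1+ix_2$. The forms $z^j\bar z^{\,n-j}$ are orthonormal for $\sigma$, and their coefficient matrix has determinant of modulus $2^{n(n+1)/2}$. Hence $\gamma_{n,2}=(n+1)2^{-n}$, and
\[
\mathcal C_n(\Omega)\ge(n+1)\Big(\frac{|\Omega|}{2\pi}\Big)^n .
\]
In the same basis, Corollary~\ref{cor:sphere} becomes a sharp bound for Toeplitz determinants. For integrable $\psi\ge0$ on the circle,
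\[
\det\big(\widehat\psi(j-k)\big)_{j,k=0}^n\ge\Big(\frac1{2\pi}\int_0^{2\pi}\psi^{1/(n+1)}d\theta\Big)^{(n+1)^2}.
\]
By Jensen's inequality, this strengthens Szeg\H{o}'s lower bound by the $(n+1)$st power of the geometric mean of $\psi$.
\end{exam}

\begin{exam}
Theorem~\ref{thm:dual} relates the least-squares versions of the problems in \cite{Least} and \cite{Opt}. Let $\Omega$ be compact and of positive volume. Let $E_n(\bu)$ be the least $L^2(\Omega)$ norm of a polynomial in $\Pi_n^d$ whose homogeneous part of degree $n$ equals $1$ at $\bu$. Let $G$ be the Gram matrix of the errors of best $L^2(\Omega)$ approximation to the monomials of degree $n$ from $\Pi^d_{n-1}$. Then $E_n^{-2}=g_{G^{-1}}$, and so
\[
\gamma_{n,d}\Big(\int_{\SS^{d-1}}E_n(\bu)^{d/n}d\sigma(\bu)\Big)^{2n/d}\le(\det G)^{1/r}.
\]
\end{exam}

\section{The full moment matrix of a set}\label{sec:full}

Indicator functions are not extremal in Theorem~\ref{thm:main}, so the sharp bound for $D_n(\Omega)$ needs a further argument. We use lines through the center for symmetric sets, and parallel lines in the plane.

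\begin{thm}\label{thm:full}
Let $n\ge1$, $d\ge2$, and let $\Omega\subset\RR^d$ be a bounded Borel set of positive volume. Assume that one of the following holds:
\begin{enumerate}
\item[(a)] $\Omega$ is symmetric and star-shaped with respect to some point;
\item[(b)] $d=2$.
\end{enumerate}
Then
\begin{equation}\label{eq:full}
\frac{D_n(\Omega)}{D_n(B)}\ge\Big(\frac{|\Omega|}{|B|}\Big)^{N/p}.
\end{equation}
Equality holds if and only if $\Omega$ is an ellipsoid, up to a null set.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:affine}, \eqref{eq:full} is affinely invariant, and equality holds for ellipsoids. We may assume that $|\Omega|=|B|$.

(a) Let the center be the origin, and let $\rho$ be the radial function of $\Omega$, which is even. For a suitable $c>0$, the map $(\bu,t)\mapsto t\bu$ sends the measure $c|t|^{d-1}dt\,d\sigma(\bu)$ on $\{|t|\le\rho(\bu)\}$ to Lebesgue measure on $\Omega$. Apply Lemma~\ref{lem:fibre} with the monomials in the \emph{decreasing} order $t^n,\dots,t,1$, attaching to $t^k$ the functions $\bu^\alpha$ with $|\alpha|=k$. By scaling, the squared distance from $t^k$ to the span of $t^{k+1},\dots,t^n$ is $c_k\,\rho(\bu)^{2k+d}$, where $c_k>0$ depends only on $k,n,d$.

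For $\Omega=B$, the projection of $t^k$ is a combination of the powers $t^{k+2j}$, $j\ge1$, with coefficients independent of $\bu$. Since $\bu^\alpha t^{k+2j}=\x^\alpha|\x|^{2j}$, the condition for equality in Lemma~\ref{lem:fibre} holds. Therefore
\[
\frac{D_n(\Omega)}{D_n(B)}\ge\prod_{k=0}^n\frac{\det M_k[\rho^{2k+d}]}{\det M_k[1]}=\prod_{k=0}^n\frac{\Delta_k(\Omega)}{\Delta_k(B)} .
\]
The factor with $k=0$ equals $1$. By Theorem~\ref{thm:forms}, every other factor is at least $1$, and equals $1$ only for an ellipsoid.

(b) We first recall P\'olya's contraction argument. Let $E\subset\RR$ be bounded and measurable. The map $\chi(t)=|E\cap(-\infty,t]|$ is $1$-Lipschitz, and it sends Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$. A monic polynomial with zeros $z_j$ has modulus at least $\prod_j|\chi(t)-\chi(\operatorname{Re}z_j)|$ at $t$. Hence
\[
h_l(1_E)\ge h_l(1_{[-1,1]})\,(|E|/2)^{2l+1}.
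\]
Let $2w(y)$ be the measure of the section $\{t:(y,t)\in\Omega\}$, and let $w_0(y)=\sqrt{1-y^2}$ on $I=(-1,1)$. The indicator of the disk has the special form in Corollary~\ref{cor:parallel}, with $a=1_I$, $b=w_0$ and $\omega_0=1_{[-1,1]}$. It follows that
\begin{equation}\label{eq:plane}
\frac{D_n(\Omega)}{D_n(B)}\ge\prod_{l=0}^n\frac{D_{n-l}(w^{2l+1})}{D_{n-l}(w_0^{2l+1})}.
\end{equation}

We apply Lemma~\ref{lem:transport} with $g=w$, $g_0=w_0$, $m_l=n-l$, $s_l=2l+1$ and $b_l=1$. The functions $w$ and $w_0$ are bounded, have bounded supports, and have the same integral. The sum of the squares of the basis \eqref{eq:basis} for the disk is constant on the unit circle, by rotation invariance. The orthonormal Legendre polynomials satisfy $q_l(1)^2=(2l+1)/2$, so the value of this sum at $(y,w_0(y))$ is
\[
\frac1{2w_0(y)}\sum_{l=0}^n(2l+1)\kappa_l(y).
\]
This proves condition (i). Condition (ii) is the identity $\sum_{m=0}^n(m+1)(3m-2n)=0$. The right-hand side of \eqref{eq:plane} is therefore at least $1$.

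Suppose that equality holds. After an area-preserving affine map, the uniform probability measure on $\Omega$ has mean zero and scalar covariance. The equality case of Lemma~\ref{lem:transport}, applied after each rotation, shows that all its one-dimensional marginals are semicircle laws. They have mean zero and a common variance, so they are the marginals of the uniform measure on a centered disk. A probability measure is determined by its one-dimensional marginals, so $\Omega$ is this disk up to a null set.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

With the normalization by a determinant, the ellipsoid takes over the extremal role of the interval in each degree. For densities (Theorem~\ref{thm:main}) and for forms (Theorems~\ref{thm:forms}--\ref{thm:cheb}), the extremal problems are solved in all dimensions.

For the full moment matrix of a set, the result is incomplete. We conjecture that \eqref{eq:full} holds for all bounded Borel sets, but for $d\ge3$ and $n\ge2$ we have proved it only under assumption (a). In Proposition~\ref{prop:line} the exponents $N_l$ are nonincreasing, which turns a product of least deviations into a product of Hankel determinants with nonnegative exponents. When the ball is sliced twice by parallel lines, the corresponding exponents are no longer monotone, and Lemma~\ref{lem:transport} does not apply.

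A stronger question is whether ellipsoids minimize each quotient $D_n(\Omega)/D_{n-1}(\Omega)$ at given volume. This quotient is the Gram determinant of the errors of best approximation to the monomials of degree $n$ from $\Pi_{n-1}^d$. In one variable, the contraction argument of Section~\ref{sec:full} gives a positive answer.

\begin{thebibliography}{99}

\bibitem{BBGZ} R.~J. Berman, S. Boucksom, V. Guedj and A. Zeriahi, \emph{A variational approach to complex Monge--Amp\`ere equations}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{117} (2013), 179--245.

\bibitem{Bern} B. Berndtsson, \emph{A Brunn--Minkowski type inequality for Fano manifolds and some uniqueness theorems in K\"ahler geometry}, Invent. Math. \textbf{200} (2015), 149--200.

\bibitem{Blaschke} W. Blaschke, \emph{\"Uber affine Geometrie XIV: Eine Minimumaufgabe f\"ur Legendres Tr\"agheitsellipsoid}, Ber. Verh. S\"achs. Ges. Wiss. Leipzig \textbf{70} (1918), 72--75.

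\bibitem{CC} V. Calvez and J.~A. Carrillo, \emph{Refined asymptotics for the subcritical Keller--Segel system and related functional inequalities}, Proc. Amer. Math. Soc. \textbf{140} (2012), 3515--3530.

\bibitem{Carlson} F. Carlson, \emph{Une in\'egalit\'e}, Ark. Mat. Astron. Fys. \textbf{25B} (1934), 1--5.

\bibitem{Least} M. Dressler, S. Foucart, M. Joldes, E. de Klerk, J.~B. Lasserre and Y. Xu, \emph{Least multivariate Chebyshev polynomials on diagonally determined sets}, arXiv:2405.19219.

\bibitem{Opt} M. Dressler, S. Foucart, M. Joldes, E. de Klerk, J.~B. Lasserre and Y. Xu, \emph{Optimization-aided construction of multivariate Chebyshev polynomials}, arXiv:2405.10438.

\bibitem{DX} C.~F. Dunkl and Y. Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Gressman} P.~T. Gressman, \emph{On the Oberlin affine curvature condition}, Duke Math. J. \textbf{168} (2019), 2075--2126.

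\bibitem{Johansson} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998), 151--204.

\bibitem{John} F. John, \emph{Polar correspondence with respect to a convex region}, Duke Math. J. \textbf{3} (1937), 355--369.

\bibitem{Lasserre} J.~B. Lasserre, \emph{A generalization of L\"owner--John's ellipsoid theorem}, Math. Program. \textbf{152} (2015), 559--591.

\bibitem{LYZ} E. Lutwak, D. Yang and G. Zhang, \emph{Moment-entropy inequalities}, Ann. Probab. \textbf{32} (2004), 757--774.

\bibitem{MLB} A. Magnani, S. Lall and S. Boyd, \emph{Tractable fitting with convex polynomials via sum-of-squares}, Proc. 44th IEEE Conference on Decision and Control, 2005, 1672--1677.

\bibitem{Polya} G. P\'olya, \emph{Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete}, Sitzungsber. Preuss. Akad. Wiss. (1928), 228--232.

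\end{thebibliography}

\end{document}
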